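\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ad}{\mathbf{a}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\title{The Tensor Rank of Learning in Nonlinear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a recurrent neural network (RNN), stacked over training, form a 3-tensor. Pellegrino, Cayco-Gajic and Chadwick observed that the learned part of this tensor is close to low rank, and bounded its rank for linear networks with low-rank initial weights. For nonlinear networks, existing bounds concern a single gradient and depend on the unknown spectra of the activity and the adjoint. Here we determine the worst-case numerical tensor rank of gradient descent in nonlinear RNNs with initial weights of any rank. For analytic activation functions and bounded training time, $K$ steps on $Q$ task conditions produce updates within $\eps$ of a tensor of rank $O(Q\log(1/\eps)\min\{K,\log(1/\eps)\})$, whatever the number of neurons. We then construct tanh networks that attain this bound in $Q$, $K$ and $\eps$ simultaneously. We also prove that the singular values of the gradient decay exponentially, and that for dense Gaussian networks of $n$ neurons, including chaotic ones, the rate loses at most a factor $\sqrt{\log n}$. Finally, for linear networks trained on arbitrarily changing data, we give a bound that is independent of the initial rank.
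\end{abstract}

\section{Introduction}

Training an RNN on a simple task tends to change its connectivity by a matrix of low rank \cite{schuessler}. Pellegrino et al.\ \cite{pellegrino} found a stronger form of this structure, both in task-trained networks and in networks fitted to neural recordings. A few fixed rank-one matrices, with coefficients that vary over trials, describe the whole course of learning.

They supported this finding with two theorems. The first bounds the singular values of the gradient by those of the firing rate $\phi(\x)$ and of the adjoint $\ad$:
\begin{equation}\label{eq:old}
\sigma_r(\nabla L)\le\min\{\sigma_1^{\phi(\x)}\sigma_r^{\ad},\ \sigma_1^{\ad}\sigma_r^{\phi(\x)}\}.
\end{equation}
The decay of the right-hand side was observed in simulations. The second concerns linear networks with $m$ inputs, $d$ outputs and initial weights of rank $R$. It bounds the rank of each weight matrix by $2R+m+d$ and the tensor rank by $(2R+m+d)^2$. It does not apply to nonlinear networks, and it is vacuous for full-rank initial weights. Thus the tensor rank of learning has remained unexplained in the networks where it is usually observed.

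\textbf{Main contributions.} We first prove exponential decay of the singular values of the gradient, without assumptions on the spectra in \eqref{eq:old} (Theorem~\ref{thm:grad}). Our main result then bounds the numerical tensor rank of learning with neither linearity nor low initial rank (Theorem~\ref{thm:tensor}). The bound is $O(Q\log^2(1/\eps))$, uniformly in the number of neurons, inputs, outputs and gradient steps. Next, we show that it is optimal, even as a bound on the matrix rank of the final update (Theorem~\ref{thm:lower}). Finally, we return to linear networks with changing data and remove the dependence on $R$ (Theorem~\ref{thm:linear}).

\section{Numerical tensor rank of learning}\label{sec:setup}

\textbf{The update tensor.} We consider an RNN of $n$ neurons and a task with conditions $q=1,\dots,Q$. Each condition has an initial state $\x_q(0)$, an input $\uu_q(t)\in\R^m$ and a loss $\ell_q:\R^d\to\R$:
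\[
\dot\x_q=W\phi(\x_q)-\x_q+B\uu_q(t),\qquad
L(W)=\frac1Q\sum_{q=1}^Q\ell_q\big(D\phi(\x_q(T))\big),
\]
where $\phi$ acts element-wise. The recurrent weights follow $K$ steps of gradient descent,
\[
W^{(k+1)}=W^{(k)}-\eta\nabla L(W^{(k)}).
\]
We call $S=\eta K$ the \emph{training time}. We write $\Delta^{(k)}=W^{(k)}-W^{(0)}$, and call $\DD=[\Delta^{(1)},\dots,\Delta^{(K)}]\in\R^{n\times n\times K}$ the \emph{update tensor}. This is the tensor that is decomposed in the simulations of \cite{pellegrino}.

\textbf{Numerical rank.} For $0<\eps\le1/2$, let $\rank_\eps(\DD)$ be the least $r$ for which there are $\boldsymbol\alpha_i,\boldsymbol\beta_i\in\R^n$ and trial factors $c_i^{(k)}\in\R$ such that
\[
\Big\|\Delta^{(k)}-\sum_{i=1}^r c_i^{(k)}\,\boldsymbol\alpha_i\otimes\boldsymbol\beta_i\Big\|_F\le\eps\qquad\text{for every }k.
\]
A matrix is treated as a tensor with one slice, so that $\rank_\eps(\Delta^{(k)})\le\rank_\eps(\DD)$.

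\textbf{Two scalings.} A bound that is uniform in $n$ requires a convention on how parameters scale with $n$. We treat two conventions together. Each specifies a norm for states, adjoints and weights.
\begin{center}
\begin{tabular}{llll}
\toprule
Scaling & State $|\vv|$ & Adjoint $|\ad|_\dagger$ & Weights $\|W\|$\\
\midrule
Euclidean & $|\vv|_2$ & $|\ad|_2$ & operator norm $\|W\|_\op$\\
Mean-field & $|\vv|_\infty$ & $n|\ad|_\infty$ & largest $\ell^1$ norm of a row or column\\
\bottomrule
\end{tabular}
\end{center}
The Euclidean scaling covers dense Gaussian and orthogonal weights of any fixed gain, with input and readout matrices of bounded operator norm. In the mean-field scaling every neuron may have activity of order one, and readout weights are of order $1/n$. It covers full-rank sparse connectivity of bounded degree, dense connectivity with entries of order $1/n$, and their sums.

\textbf{Assumptions.} We fix one scaling and a number $b\ge2$, which may be arbitrarily large.
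\begin{enumerate}
\item[(A1)] $T$, $\eta$, $\|W^{(0)}\|$ and $|\x_q(0)|$ are at most $b$, and $|D^T\y|_\dagger\le b|\y|_2$ for all $\y$.
\item[(A2)] $\phi$ is real on $\R$ and holomorphic on the strip $|\im z|<1/b$, where $|\phi'|\le b$. The vector $\phi(\mathbf0)$ satisfies $|\phi(\mathbf0)|\le b$.
\item[(A3)] For each $q$, $[0,T]$ splits into at most $b$ intervals, called pieces. On each piece, $B\uu_q$ extends holomorphically to the points within distance $1/b$, and the extension satisfies $|B\uu_q|\le b$.
\item[(A4)] $\ell_q\ge0$ on $\R^d$ and $\ell_q(\mathbf0)\le b$. It is holomorphic on $|\im\y|_2<1/b$, where $|\nabla\ell_q(\y)|_2\le b(1+|\y|_2)$.
\end{enumerate}
These assumptions allow tanh, GELU and the identity in both scalings, and also softplus and the sigmoid in the mean-field scaling. They allow pulses, delay periods, inputs generated by linear dynamical systems, and the squared error.

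Throughout, $C$ and $c$ are positive constants that depend only on $b$ and on their subscripts, and may change from line to line. They never depend on $n,m,d,Q,K,\eta$ or $\eps$.

\section{Related work}

Our results connect the theory of learning in RNNs with approximation theory and the study of near-identity maps.

\textbf{Operator bounds on the gradient.} The closest work is \cite{pellegrino}, whose adjoint formulation we adopt. Hazelden et al.\ \cite{kpflow,gentk} derived related factorizations for general architectures, and Brandon et al.\ \cite{brandon} bounded the stable rank of the gradient for stochastic dynamics. These results describe one iteration in terms of the ranks of activity and adjoint operators. Our bounds depend only on the parameters of the problem and cover the whole trajectory.

\textbf{The dynamics of learning.} Low-dimensional descriptions of training are known for linear RNNs \cite{schuessler}, for RNNs parameterized as low rank \cite{ger} and for deep linear networks \cite{yaras}. Xu et al.\ \cite{xu} treat two-layer networks with smooth activations, whitened inputs and small initialization. They bound the part of each update that leaves one fixed subspace in terms of the spectrum and alignment of the current gradient. We do not need small initialization, and we obtain the optimal trade-off between rank and accuracy.

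\textbf{Analyticity and low rank.} Polynomial approximation is a standard way to compress tensors sampled from analytic functions \cite{shi}. Gradient descent is only defined at integer times, so an additional step is needed. We treat the step size as a complex variable, a device taken from the discrete averaging method of Gelfreich and Vieiro \cite{gelfreich}. We also use maximal-volume selection \cite{maxvol}, the approximation of monomials by finite differences of an activation function \cite{pinkus}, and the exponential weights of Combes and Thomas \cite{combes}.

\textbf{Chaotic random networks.} Mean-field theory predicts chaos in Gaussian networks of gain above one \cite{sompolinsky}. Yadav et al.\ \cite{yadav} find that the mean-field autocorrelation is analytic in a strip for a class of activations that excludes tanh. Using a leave-one-out (cavity) argument, we show that a finite tanh network is nevertheless analytic up to a distance of order $1/\sqrt{\log n}$ from the real time axis.

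\section{Gradient-based learning has log-squared tensor rank}

\textbf{The adjoint.} The adjoint $\ad_q(t)$ is the gradient of the loss of condition $q$ with respect to $\x_q(t)$. It expresses the gradient as an integral of rank-one matrices.

\begin{lemma}[\cite{chen,pellegrino}]\label{lem:adjoint}
Let $\ad_q$ solve
\[
\dot\ad_q=\ad_q-\phi'(\x_q)\odot W^T\ad_q,\qquad
\ad_q(T)=\phi'(\x_q(T))\odot D^T\nabla\ell_q\big(D\phi(\x_q(T))\big),
\]
where $\odot$ is the element-wise product. Then
\begin{equation}\label{eq:grad}
\nabla L(W)=\frac1Q\sum_q\int_0^T\ad_q(t)\otimes\phi(\x_q(t))\,dt.
\end{equation}
\end{lemma}

\textbf{Main results.} The firing rate in \eqref{eq:grad} is piecewise analytic in $t$. Controlling its radius of analyticity as $n$ grows gives our first result.

\begin{theorem}\label{thm:grad}
Assume (A1)--(A4).
\begin{enumerate}
\item If $\|W\|\le b$, then $\sigma_r(\nabla L(W))\le Ce^{-cr/Q}$ for all $r$, and $\rank_\eps(\nabla L(W))\le CQ\log(1/\eps)$.
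\item In the mean-field scaling, let $\phi=\tanh$ and $n\ge2$. Let $W$ have i.i.d.\ centered Gaussian entries of variance at most $b^2/n$, independent of the other parameters. With probability at least $1-C/n$,
\[
\sigma_r(\nabla L(W))\le C\exp\Big(-\frac{cr}{Q\sqrt{\log n}}\Big)\qquad\text{for all }r.
\]
\end{enumerate}
\end{theorem}

Claim 2 needs its own argument, because a dense Gaussian matrix has mean-field norm of order $\sqrt n$. It includes the chaotic regime, where exponential decay was reported numerically in \cite{pellegrino}.

Applying Theorem~\ref{thm:grad} to each step separately gives a tensor rank that grows linearly in $K$. The next theorem shows that this growth stops after about $\log(1/\eps)$ steps. The reason is that all the gradients met during training are close to linear combinations of logarithmically many of them.

\begin{theorem}\label{thm:tensor}
Assume (A1)--(A4), and let $\lambda=\log(1/\eps)$.
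\begin{enumerate}
\item For every $S_0>0$, if $\eta K\le S_0$, then
\[
\rank_\eps(\DD)\le C_{S_0}\,Q\,\lambda\min\{K,\lambda\}.
\]
\item If $\|W^{(k)}\|\le b$ for all $k$, then for any training time $S=\eta K$,
\[
\rank_\eps(\DD)\le CQ(1+S)\log^2\frac{2+S}{\eps}.
\]
\item If moreover $\|W^{(k)}-W^\infty\|_F\le be^{-\eta k/b}$ for some $W^\infty$ and all $k$, then $\rank_\eps(\DD)\le CQ\lambda^3$, uniformly in the training time.
\end{enumerate}
\end{theorem}

Claim 1 assumes nothing about the trajectory, and the weights need not stay near their initial value. Its proof also shows that $|L(W^{(k)})-L(W^{(0)})|\le C_{S_0}\|\Delta^{(k)}\|_F$. Hence $\eps$ is, up to a constant, a relative error whenever the loss changes by an amount of order one.

One factor of $\lambda$ comes from time within a trial, and the other from time across trials. Both are necessary.

\begin{theorem}\label{thm:lower}
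There is an absolute constant $c>0$ with the following property. Let $0<\eps\le c$, $K\ge1$, $1\le Q\le\eps^{-c}$ and $\lambda=\log(1/\eps)$. There is a tanh network with $m=d=1$ and squared error, satisfying (A1)--(A4) in the mean-field scaling with $b=2$, for which $K$ steps of size $\eta=1/K$ give
\[
\rank_\eps(\DD)\ \ge\ \rank_\eps(\Delta^{(K)})\ \ge\ c\,Q\,\lambda\min\{K,\lambda\}.
\]
\end{theorem}

In this range, the worst-case matrix and tensor ranks are therefore both $\Theta(Q\lambda\min\{K,\lambda\})$. Taking $K=1$ shows that the rank bound of Theorem~\ref{thm:grad} is optimal. Letting $\eps\to0$ shows that the exact rank has no width-independent bound, so the use of numerical rank is unavoidable.

The linear result of \cite{pellegrino} allows the data to change at every step. In that setting, too, the initial rank can be removed.

\begin{theorem}\label{thm:linear}
Let $\phi=\mathrm{id}$, in the Euclidean scaling, and let $R=\rank W^{(0)}$. At each step use an arbitrary new batch of conditions satisfying (A1) and (A4), with measurable inputs $|B\uu_q|\le b$ and initial states in the column space of $B$. Suppose that $\eta K\le b$ and $\|W^{(k)}\|\le b$ for all $k$. For every $\tau>0$ there is an orthogonal projection $\Pi$, independent of the data, of rank
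\[
r\le\min\big\{2R+m+d,\ C_\tau(m+d)\eps^{-\tau}\big\},
\]
such that $\|\Delta^{(k)}-\Pi\Delta^{(k)}\Pi\|_F\le\eps$ for all $k$. In particular, $\rank_\eps(\Delta^{(k)})\le r$ and $\rank_\eps(\DD)\le r^2$.
\end{theorem}

All proofs are in Supplementary Material~\ref{app}, where we also extend Theorem~\ref{thm:tensor} to trial-by-trial updates in a cyclic order.

\section{Discussion}

\textbf{Summary.} Low tensor rank learning requires neither linear dynamics nor low-rank initial weights. For analytic networks trained on a fixed task for a bounded time, $O(\log^2(1/\eps))$ components per condition describe the entire course of learning, and some tanh networks need that many.

\textbf{Limitations and future work.} Our constants come from Gr\"onwall's inequality and grow rapidly with $b$ and $S_0$. The results give the scaling of the rank, but do not predict the small values found in data. For dense Gaussian weights, we cover all of training in the Euclidean scaling, but only the first gradient when every neuron has activity of order one. The lower bound is proved in the mean-field scaling. We do not claim optimality in the Euclidean scaling, nor for Theorem~\ref{thm:linear} or the factor $\sqrt{\log n}$. ReLU networks fall outside our assumptions.

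\textbf{Broader impact.} The results support fitting low-tensor-rank models to gradient-trained nonlinear networks. They also call for care in interpreting such fits, since smooth dynamics and a small set of conditions already force the numerical tensor rank to stay bounded as the network grows.

\appendix
\bigskip
\noindent{\Large\bf Supplementary Material}

\section{Mathematical results}\label{app}

We extend the norms of Section~\ref{sec:setup} to complex vectors and matrices. Transposes and dot products are taken without conjugation. In both scalings,
\begin{gather*}
|W\vv|\le\|W\||\vv|,\qquad |W^T\ad|_\dagger\le\|W\||\ad|_\dagger,\qquad |\vv|_\infty\le|\vv|,\qquad |D\vv|_2\le b|\vv|,\\
\max\{\|\ad\otimes\vv\|,\|\ad\otimes\vv\|_F\}\le|\ad|_\dagger|\vv|,\qquad \|W\|_\op\le\|W\|.
\end{gather*}
The last inequality is Schur's test. By (A2), $\phi$ is $b$-Lipschitz for $|\cdot|$ on vectors whose entries lie in the strip. We omit the index $q$ when treating one condition.

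\subsection{Adjoint derivation and basic bounds}

\begin{proof}[Proof of Lemma~\ref{lem:adjoint}]
The derivative $\mathbf z$ of $\x$ in a weight direction $E$ solves $\dot{\mathbf z}=W(\phi'(\x)\odot\mathbf z)-\mathbf z+E\phi(\x)$ with $\mathbf z(0)=0$. Hence $\frac{d}{dt}(\ad\cdot\mathbf z)=\ad\cdot E\phi(\x)$. The derivative of the loss is $\ad(T)\cdot\mathbf z(T)$, and integrating gives \eqref{eq:grad}.
\end{proof}

\begin{lemma}\label{lem:holo}
Let $W_*$ be real with $\|W_*\|\le g$. Its trajectories satisfy $|\x|,|\phi(\x)|,|\ad|_\dagger\le C_g$ on $[0,T]$. There are $\rho,M>0$, depending only on $b$ and $g$, such that $G=\nabla L$ extends holomorphically to the complex ball $\|W-W_*\|<\rho$, where $\|G\|\le M$ and $\|G\|_F\le M$.
\end{lemma}

\begin{proof}
The bounds on the real trajectory $\x_*$ and its adjoint follow from $|\phi(\x)|\le b+b|\x|$ and Gr\"onwall's inequality. Let $W$ be complex with $\|W-W_*\|<\rho\le1$. As long as $|\x-\x_*|<1/b$, the entries of $\x$ lie in the strip, and
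\[
\tfrac{d}{dt}(\x-\x_*)=W\big(\phi(\x)-\phi(\x_*)\big)-(\x-\x_*)+(W-W_*)\phi(\x_*).
\]
This gives $|\x-\x_*|\le C_g\rho$. Choose $\rho$ with $C_g\rho\le1/(2b^3)$. The solution then exists on $[0,T]$ and depends holomorphically on $W$. Its output is within $1/(2b)$ of a real vector, so (A4) applies. The adjoint equation is linear, with bounded coefficients and terminal value that are holomorphic in $W$. Thus $\ad$ is holomorphic in $W$ and $|\ad|_\dagger\le C_g$. Formula \eqref{eq:grad} gives the extension and its bounds.
\end{proof}

\subsection{Rank of the gradient}

\subsubsection{Bounded weights}

\begin{proof}[Proof of Theorem~\ref{thm:grad}, claim 1]
Let $\|W\|\le g$, and let $t_0$ lie in a piece. On the complex region $|t-t_0|<1/b$, $|\x-\x(t_0)|<1/b$, the vector field is holomorphic, Lipschitz in $\x$, and bounded by $C_g$. By Picard iteration, $\x$ extends holomorphically to a disc $|t-t_0|<r_0$ with $r_0=c_g\le1$, and $|\phi(\x)|\le C_g$ there. By Cauchy's estimates, its Taylor coefficients $\vv_j\in\R^n$ satisfy, for every integer $p\ge0$,
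\[
\Big|\phi(\x(t))-\sum_{j<p}(t-t_0)^j\vv_j\Big|\le C_g2^{-p}\qquad\text{for }|t-t_0|\le r_0/2.
\]
Partition the pieces into a total of at most $C/r_0$ intervals $I$ of length at most $r_0/2$. Substitute the expansion on each interval into \eqref{eq:grad}. Each condition, interval and index $j$ contributes one matrix $\frac1Q\big(\int_I(t-t_0)^j\ad\,dt\big)\otimes\vv_j$ of rank at most one. We obtain a matrix $\widetilde G$ with
\begin{equation}\label{eq:lowrank}
\rank\widetilde G\le CQp/r_0,\qquad\|\nabla L(W)-\widetilde G\|_F\le C_g2^{-p}.
\end{equation}
Set $g=b$. Taking $p=\lceil C\log(1/\eps)\rceil$ bounds the numerical rank. Taking the largest $p$ with $CQp/r_0<r$ bounds $\sigma_r$.
\end{proof}

\subsubsection{Dense Gaussian weights}

\begin{proof}[Proof of Theorem~\ref{thm:grad}, claim 2]
The event $\mathcal E=\{\|W\|_\op\le3b\}$ has probability at least $1-e^{-n/2}$ \cite{davidson}. On $\mathcal E$, Gr\"onwall's inequality gives $|\x|_2\le C\sqrt n$ and $|\ad|_2\le C/\sqrt n$, so $\|\nabla L\|_F\le C$. This proves the claim if $Q>n$, so assume $Q\le n$. It suffices to show that $\phi(\x)$ extends holomorphically to a disc of radius $r_0=c/\sqrt{\log n}$ around each point of each piece, with $|\phi(\x)|_2\le\sqrt n$. The derivation of \eqref{eq:lowrank} then applies in the Euclidean norm, and the factors $\sqrt n$ cancel.

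\textbf{A truncated system.} Let $\psi$ be $\tanh$ composed with the nearest-point projection onto the strip $|\im z|\le\pi/4$. Then $|\psi|\le1$, and $\psi$ is $2$-Lipschitz on $\mathbb C$. For $t$ in a piece and $|z|\le1/(2b)$, let $X(t,z)=Y(1)$, where
\[
Y'(s)=z\big(W\psi(Y)-Y+B\uu(t+sz)\big),\qquad Y(0)=\x(t).
\]
Note that $Y(s)=X(t,sz)$. Let $\mathbf w_i$ be the $i$th row of $W$. Define $X^{[i]}$ in the same way for the network in which this row is zero from time $0$ onwards, and put
\[
\xi_i(t,z)=\mathbf w_i\cdot\psi\big(X^{[i]}(t,z)\big).
\]
Conditionally on the other rows, the real and imaginary parts of $\xi_i(t,z)$ are centered Gaussians of variance at most $b^2$.

On $\mathcal E$, the maps $X^{[i]}$ are $C\sqrt n$-Lipschitz in $(t,z)$ for the Euclidean norm, by Gr\"onwall's inequality and Cauchy's estimate for the input. Hence so are the $\xi_i$. Take a net of mesh $n^{-1/2}$, which has at most $Cn^{3/2}$ points. A union bound over its points, the neurons, the conditions and the pieces shows that, with probability at least $1-C/n$, the event $\mathcal E$ holds and
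\[
\sup_{i,q,t,z}|\xi_i(t,z)|\le C\sqrt{\log n}.
\]

\textbf{Removing the truncation.} The vector field defining $X^{[i]}$ is that of $X$, with $\xi_i$ subtracted from the $i$th entry of the recurrent input. Applying Gr\"onwall's inequality along $[0,t]$ and then along $[t,t+z]$ gives $|X-X^{[i]}|_2\le C\sqrt{\log n}$. Therefore
\[
|(W\psi(X))_i|\le|\xi_i|+2|\mathbf w_i|_2\,|X-X^{[i]}|_2\le C\sqrt{\log n}.
\]
The scalar equation of each neuron now gives $|X|_\infty\le C\sqrt{\log n}$, and then
\[
|X(t,z)-\x(t)|_\infty\le C|z|\sqrt{\log n}.
\]
For $|z|<c/\sqrt{\log n}$, all entries of $Y$ thus stay in $|\im Y_i|\le\pi/8$, where $\psi=\tanh$. So $Y$ solves the untruncated equation, which depends holomorphically on the parameter $z$. Hence $X(t,\cdot)$ is holomorphic on this disc. It equals $\x(t+z)$ when $t+z$ lies in the piece, and $|\tanh X|_2\le\sqrt n$.
\end{proof}

\subsection{Rank of the update tensor}

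\subsubsection{The gradient as a polynomial in the trial index}

\begin{lemma}\label{lem:poly}
Let $W_*,G,\rho,M$ be as in Lemma~\ref{lem:holo}, and let $H\ge1$ be an integer with $\eta H\le\rho/(2M)$. Let $W_0=W_*$ and $W_{k+1}=W_k-\eta G(W_k)$. For every $p\ge1$ there is a polynomial $P$ of degree less than $p$, with real matrix coefficients, such that
\[
\|G(W_k)-P(k)\|_F\le2M\,2^{-p}\qquad\text{for }0\le k<H.
\]
\end{lemma}

\begin{proof}
Replace $\eta$ by a complex number $\zeta$ with $|\zeta|<\rho/(MH)$. By induction, $\|W_k(\zeta)-W_*\|\le k|\zeta|M<\rho$ for $k<H$, so the iterates are holomorphic in $\zeta$. Write
\[
W_k(\zeta)=W_*+\sum_{j\ge1}U_j(k)\zeta^j,\qquad G(W_k(\zeta))=\sum_{j\ge0}F_j(k)\zeta^j.
\]
We claim that $U_j$ and $F_j$ are polynomials in $k$ of degree at most $j$. The coefficient $F_0=G(W_*)$ is constant. If the claim holds for $F_{j-1}$, then $U_j(k)=-\sum_{i<k}F_{j-1}(i)$ has degree at most $j$. By Taylor's formula,
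\[
F_j(k)=\sum_{l=1}^j\ \sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\frac1{l!}\,\mathrm d^lG(W_*)\big[U_{j_1}(k),\dots,U_{j_l}(k)\big],
\]
which has degree at most $j$ by multilinearity. This proves the claim by induction.

Cauchy's estimate gives $\eta^j\|F_j(k)\|_F\le M(\eta MH/\rho)^j\le M2^{-j}$. Hence $P=\sum_{j<p}\eta^jF_j$ has the required property.
\end{proof}

\subsubsection{The weights remain bounded}

\begin{lemma}\label{lem:apriori}
Under (A1)--(A4), if $\eta K\le S_0$, then $\|W^{(k)}\|\le C_{S_0}$ for all $k\le K$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $S_0$. By Lemma~\ref{lem:holo} and (A4), $L(W^{(0)})\le L_0$ for some $L_0$ depending only on $b$. Put $g_1=b+\sqrt{S_0(L_0+1)}$.

\textbf{Step 1.} We show that there is $g\ge b$, depending only on $b$ and $S_0$, such that for $k\le K$,
\begin{equation}\label{eq:optonorm}
\max_{j\le k}\|W^{(j)}\|_\op\le g_1\quad\Longrightarrow\quad\|W^{(k)}\|\le g.
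\end{equation}
In the Euclidean scaling take $g=g_1$. In the mean-field scaling, the hypothesis and Gr\"onwall's inequality give $|\phi(\x)|_2\le C\sqrt n$ at each step $j\le k$. The output is then bounded, so $|\ad(T)|_\dagger\le C$ and $|\ad|_2\le C/\sqrt n$.

Let $\mu_j$ be $\sqrt n$ times the largest Euclidean norm of a row or column of $\Delta^{(j)}$. By Cauchy--Schwarz,
\[
|\Delta^{(j)}\phi(\x)|\le C\mu_j,\qquad|(\Delta^{(j)})^T\ad|_\dagger\le C\mu_j.
\]
Treat these as forcing terms in the state and adjoint equations with weights $W^{(0)}$. This gives $|\phi(\x)|+|\ad|_\dagger\le C(1+\mu_j)$. Row $i$ of $\ad\otimes\phi(\x)$ has Euclidean norm $|a_i||\phi(\x)|_2$, and column $i$ has Euclidean norm $|\ad|_2|\phi(x_i)|$. Both are at most $C(1+\mu_j)/\sqrt n$. Hence $\mu_{j+1}\le\mu_j+C\eta(1+\mu_j)$, and $\mu_k\le e^{CS_0}$. Since $\|\Delta^{(k)}\|\le\mu_k$, this proves \eqref{eq:optonorm}.

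\textbf{Step 2.} Take $\rho$ and $M$ from Lemma~\ref{lem:holo} for this $g$. Suppose first that
\[
\eta\le\eta_0:=\min\{\rho/(2M),\ \rho/(S_0M^3)\}.
\]
Assume inductively that $\|W^{(j)}\|\le g$ for $j<k$, and write $G_j=\nabla L(W^{(j)})$. The derivative of $\zeta\mapsto L(W^{(j)}-\zeta G_j)$ is holomorphic and bounded by $M^2$ on $|\zeta|<\rho/M$. The second derivative is therefore at most $2M^3/\rho$ on $[0,\eta]$, so
\[
L(W^{(j+1)})\le L(W^{(j)})-\eta\|G_j\|_F^2+\eta^2M^3/\rho.
\]
Summing and using $L\ge0$ gives $\sum_{j<k}\eta\|G_j\|_F^2\le L_0+1$. By Cauchy--Schwarz, $\|\Delta^{(j)}\|_F\le\sqrt{S_0(L_0+1)}$ for $j\le k$. Now \eqref{eq:optonorm} gives $\|W^{(k)}\|\le g$, which closes the induction.

If $\eta>\eta_0$, there are at most $S_0/\eta_0$ steps, each of size at most $b$. Applying the gradient bound of Lemma~\ref{lem:holo} that many times bounds the weights in terms of $b$ and $S_0$.
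\end{proof}

\subsubsection{Construction of the decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Suppose that $\|W^{(k)}\|\le g$ for all $k$, and write $G_k=\nabla L(W^{(k)})$. Split $\{0,\dots,K-1\}$ into consecutive windows of length $H=\max\{1,\lfloor\rho/(2M\eta)\rfloor\}$, the last possibly shorter. Since $H\ge\rho/(4M\eta)$, there are at most $C_g(1+S)$ windows.

Fix $p\ge1$ and a window. Let $P$ be the polynomial of Lemma~\ref{lem:poly}, started at the first step of the window. If $H=1$, take $P$ to be the gradient at that step. The values $P(k)$ on the window span a space of dimension $p'$, where $p'$ is at most $p$ and at most the length of the window. Choose indices $k_1,\dots,k_{p'}$ in the window that maximize the volume spanned by $P(k_1),\dots,P(k_{p'})$. By Cramer's rule, throughout the window,
\[
P(k)=\sum_{j=1}^{p'}c_j^{(k)}P(k_j)\qquad\text{with }|c_j^{(k)}|\le1.
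\]
Let $\widetilde G_{k_j}$ be the approximation \eqref{eq:lowrank} of $G_{k_j}$. By the triangle inequality,
\[
\Big\|G_k-\sum_jc_j^{(k)}\widetilde G_{k_j}\Big\|_F\le C_g\,p\,2^{-p}.
\]
Each $\widetilde G_{k_j}$ is a sum of at most $C_gQp$ rank-one matrices. Extend the coefficients by zero outside their window. Over all windows, we have approximated every $G_k$ by a combination of one fixed family of at most
\begin{equation}\label{eq:count}
C_g\,Q\,p\,\min\{K,(1+S)p\}
\end{equation}
rank-one matrices. Since $\Delta^{(k)}=-\eta\sum_{j<k}G_j$, the same family approximates every $\Delta^{(k)}$ with error at most $C_gSp2^{-p}$. This is at most $\eps$ for $p=\lceil C_g\log((2+S)/\eps)\rceil$.

Claim 1 follows from \eqref{eq:count} with $g$ given by Lemma~\ref{lem:apriori}. Claim 2 follows with $g=b$.

For claim 3, let $K_1$ be the first integer with $be^{-\eta K_1/b}\le\eps/4$. Then $\eta K_1\le C\lambda$. By claim 2, the first $\min\{K,K_1\}$ slices have an $\eps/2$-approximation of rank at most $CQ\lambda^3$. Every later slice is within $\eps/2$ of $\Delta^{(K_1)}$, so it suffices to keep the trial factors constant after $K_1$.
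\end{proof}

\subsection{Optimality of the rank bound}

In this section we prove Theorem~\ref{thm:lower}. The network has three populations. A large \emph{bulk} has nearly constant activity. \emph{Clock} neurons learn a bias from the bulk, so that their activity records the progress of training. \emph{Probe} neurons mix this signal with a signal that records time within the trial. Together, the probes approximate all polynomials of a given degree and parity in the two signals, and each such polynomial is visible in the weight update.

All constants in this section, including those in $O(\cdot)$, are absolute.

\subsubsection{The network}

Let $N\ge1$ and $N'\ge3N$ be integers, and suppose that $Q\le e^N$. Let $\omega=10^{-3}$ and $0<\delta<1/2$. We choose $N'$, $\delta$ and $N$ at the end.

For each triple $\nu=(q_\nu,l,l')$ with $1\le q_\nu\le Q$ and $0\le l,l'\le N'$, create a probe $\nu$ and a clock $\hat\nu$. There are $n_1=Q(N'+1)^2$ probes. Add bulk neurons up to a total of $n=\lceil2n_1/\delta^2\rceil$. With $\alpha_\nu=\omega l/N'$ and $\beta_\nu=\omega l'/N'$, the parameters are as follows.
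\begin{itemize}
\item $W^{(0)}_{\nu\hat\nu}=\beta_\nu$ and $W^{(0)}_{\hat\nu\nu}=\delta$. All other initial weights are zero.
\item $B_i=1$ on the bulk and $D_i=1/n$ on the clocks. All other entries are zero.
\item Bulk neurons start at $1$ and clocks at $0$. Probe $\nu$ starts at $\alpha_\nu$ in condition $q_\nu$, and at $0$ otherwise.
\item $\phi=\tanh$, $T=1$, $u_q\equiv1$, $\ell_q(y)=\frac12(y-1)^2$ and $\eta=1/K$.
\end{itemize}
Assumptions (A1)--(A4) hold in the mean-field scaling with $b=2$.

\subsubsection{Training to leading order}

Let $h=\tanh1$ and $z(t)=1-e^{-t}$. Define $w_0=0$ and
\[
\gamma_k=e^{-1}\phi'(w_kz(1)),\qquad w_{k+1}=w_k+\eta h^2(e-1)\gamma_k,\qquad
v_k(t)=\int_0^te^{s-t}\phi(w_kz(s))\,ds.
\]
For $k\le K$ we have $w_k,v_k\in[0,1]$, $|\dot v_k|\le1$ and $c\le\gamma_k\le e^{-1}$. Hence $w_{k+1}-w_k\ge c/K$, and
\begin{equation}\label{eq:sep}
v_{k+1}(t)-v_k(t)\ge c/K\qquad\text{for }k<K,\ t\in[\tfrac12,1].
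\end{equation}
Define the reference probe activity, and a bilinear form on functions of $(k,q,t)$, by
\begin{align*}
\bar x_\nu(k,q,t)&=\alpha_\nu\mathbf 1_{q=q_\nu}e^{-t}+\beta_\nu v_k(t),\\
\mathcal B(f,\tilde f)&=\frac1{KQ}\sum_{k<K}\sum_q\gamma_k\iint_{0<t<s<1}e^tf(k,q,s)\,\tilde f(k,q,t)\,dt\,ds.
\end{align*}
Note that $|\mathcal B(f,\tilde f)|\le\sup|f|\,\sup|\tilde f|$.

\begin{lemma}\label{lem:leading}
For all probes $\nu,\nu'$,
\[
n\Delta^{(K)}_{\nu\nu'}=\delta\,\Gamma_{\nu\nu'}+O(\delta^2),\qquad\text{where }\Gamma_{\nu\nu'}=\mathcal B\big(\phi'(\bar x_\nu),\phi(\bar x_{\nu'})\big).
\]
\end{lemma}

\begin{proof}
Write $A=n\ad$. By Lemmas~\ref{lem:holo} and~\ref{lem:apriori}, the entries of $A$ are $O(1)$ throughout training, and so those of $\Delta=\Delta^{(k)}$ are $O(1/n)$. At most a fraction $\delta^2$ of the neurons lie outside the bulk. In particular the output is $O(\delta^2)$, and $\ell_q'=-1+O(\delta^2)$.

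\textbf{Bulk.} For every neuron $i$,
\[
|(\Delta^TA)_i|\le C\max_{j\in\text{bulk}}|A_j|+C\delta^2.
\]
Bulk neurons have zero terminal adjoint and no initial connections. Gr\"onwall's inequality thus gives $A_j=O(\delta^2)$ on the bulk, and then $(\Delta^TA)_i=O(\delta^2)$ for all $i$. This holds at every step, so the bulk rows of $\Delta$ have entries $O(\delta^2/n)$, and $x_j=1+O(\delta^2)$ on the bulk. Substituting in \eqref{eq:grad} gives, for every $i$,
\[
(\Delta^{(k)}\phi(\x))_i=w_i^{(k)}+O(\delta^2),\qquad
w_i^{(k)}:=-\frac{\eta h^2}Q\sum_{k'<k}\sum_q\int_0^1A_{q,i}^{(k')}\,dt.
\]

\textbf{Probe adjoints.} We have $\dot A_\nu=A_\nu-\delta\phi'(x_\nu)A_{\hat\nu}+O(\delta^2)$ and $A_\nu(1)=0$. Hence
\begin{equation}\label{eq:probeadj}
A_\nu(t)=\delta\int_t^1e^{t-s}\phi'(x_\nu(s))A_{\hat\nu}(s)\,ds+O(\delta^2).
\end{equation}
In particular, $A_\nu$ and $w_\nu^{(k)}$ are $O(\delta)$.

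\textbf{Clocks.} We have $\dot x_{\hat\nu}=-x_{\hat\nu}+w^{(k)}_{\hat\nu}+O(\delta)$ and $\dot A_{\hat\nu}=A_{\hat\nu}+O(\delta)$. With the boundary conditions, this gives
\[
x_{\hat\nu}(t)=w^{(k)}_{\hat\nu}z(t)+O(\delta),\qquad
A_{\hat\nu}(t)=-e^{t-1}\phi'\big(w^{(k)}_{\hat\nu}z(1)\big)+O(\delta).
\]
So $w^{(k)}_{\hat\nu}$ satisfies the recursion of $w_k$ with an error $O(\eta\delta)$ per step. Since $\phi'$ is Lipschitz and $\eta K=1$, we get $w^{(k)}_{\hat\nu}=w_k+O(\delta)$, and $A_{\hat\nu}(t)=-\gamma_ke^t+O(\delta)$.

\textbf{Probe activity.} It follows that $\dot x_\nu=-x_\nu+\beta_\nu\phi(w_kz(t))+O(\delta)$, so $x_\nu=\bar x_\nu+O(\delta)$. Equation \eqref{eq:probeadj} becomes
\[
A_\nu(t)=-\delta\gamma_ke^t\int_t^1\phi'(\bar x_\nu(s))\,ds+O(\delta^2).
\]
Insert both expressions into $n\Delta^{(K)}_{\nu\nu'}=-\frac1{KQ}\sum_{k<K}\sum_q\int_0^1A_\nu\,\phi(x_{\nu'})\,dt$.
\end{proof}

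\subsubsection{Positivity on polynomials}

We use the following consequence of Lagrange interpolation. Suppose that $r$ points of $[0,1]$ are separated by at least $c/r$. The coefficients of the $l$th Lagrange polynomial have $\ell^1$ norm at most $(2r/c)^{r-1}/((l-1)!(r-l)!)$. These numbers sum to $(4r/c)^{r-1}/(r-1)!\le e^{Cr}$. Therefore:
\begin{quote}
$(*)$ A polynomial of degree less than $r$ with a coefficient of modulus $a$ has modulus at least $ae^{-Cr}$ at one of these points.
\end{quote}

Let $J=\min\{K,N\}$ and
\[
\mathcal I=\{(q,i,j):1\le q\le Q,\ 1\le i\le2N,\ 0\le j<J,\ i+j\text{ odd}\}.
\]
Then $|\mathcal I|=QNJ\le e^{3N}$. For $\theta\in\R^{\mathcal I}$, put
\[
P_\theta(k,q,t)=\sum_{i,j}\theta_{qij}\,(e^{-t})^i\,v_k(t)^j,\qquad \widehat P_\theta(k,q,t)=e^{-t}P_\theta(k,q,t).
\]

\begin{lemma}\label{lem:coercive}
If $|\theta|_2=1$, then $\mathcal B(\widehat P_\theta,P_\theta)\ge e^{-C_1N}$, where $C_1$ is absolute.
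\end{lemma}

\begin{proof}
Fix $(k,q)$. Write $P(t)=P_\theta(k,q,t)$ and $y(s)=\int_0^se^{t-s}P(t)\,dt$, so that $\dot y+y=P$. The corresponding double integral in $\mathcal B$ is
\[
E_{kq}=\int_0^1Py=\tfrac12y(1)^2+\int_0^1y^2\ \ge0.
\]
Both $|P|$ and $|\dot P|$ are at most $U=3N^2$. Integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:energy}
\int_0^1P^2=P(1)y(1)+\int_0^1(P-\dot P)\,y\le3U\sqrt{E_{kq}}.
\end{equation}

Now choose $(q,i,j)$ with $|\theta_{qij}|\ge e^{-2N}$. Apply $(*)$ to the polynomial $X\mapsto\sum_{i'}\theta_{qi'j}X^{i'}$ at $2N+1$ equally spaced points of $[e^{-1},e^{-1/2}]$. This gives $t_*\in[\frac12,1]$ such that $P_\theta(k,q,t_*)$, viewed as a polynomial of degree less than $J$ in $v_k(t_*)$, has a coefficient of modulus at least $e^{-CN}$.

Let $H=\lfloor K/J\rfloor\ge K/(2J)$. For each $o\in\{0,\dots,H-1\}$, the $J$ points $v_{o+lH}(t_*)$, $0\le l<J$, are separated by at least $c/J$, by \eqref{eq:sep}. Applying $(*)$ for each $o$ yields $H$ distinct values of $k<K$ with
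\[
|P_\theta(k,q,t_*)|\ge\kappa:=e^{-CN}.
\]
For each of them, $|P|\ge\kappa/2$ on $[t_*-\kappa/(2U),t_*]$, so $\int P^2\ge\kappa^3/(8U)$. By \eqref{eq:energy}, $E_{kq}\ge c\kappa^6/U^4$. All other terms of $\mathcal B$ are nonnegative, so
\[
\mathcal B(\widehat P_\theta,P_\theta)\ge\frac{c\,\kappa^6}{JQU^4}\ge e^{-C_1N}.\qedhere
\]
\end{proof}

\subsubsection{Polynomials from probe activity}

\begin{lemma}\label{lem:extract}
There are matrices $\Xi,\widehat\Xi\in\R^{n_1\times\mathcal I}$ of operator norm at most $e^{CN'}$ such that, for $|\theta|_2=1$ and all $(k,q,t)$,
\[
\Big|\sum_\nu(\Xi\theta)_\nu\phi(\bar x_\nu)-P_\theta\Big|+\Big|\sum_\nu(\widehat\Xi\theta)_\nu\phi'(\bar x_\nu)-\widehat P_\theta\Big|\le e^{C_2N}4^{-N'}.
\]
The constant $C_2$ is absolute, and in particular does not depend on $N'$.
\end{lemma}

\begin{proof}
Let $\pi_{il}$ be the coefficient of degree $i$ in the Lagrange polynomial of the node $l/N'$, among the nodes $0,1/N',\dots,1$. Then $F\mapsto\sum_l\pi_{il}F(l/N')$ extracts the coefficient of degree $i$ from any polynomial of degree at most $N'$, and
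\[
\sum_l|\pi_{il}|\le\sum_l\frac{(2N')^{N'}}{l!\,(N'-l)!}\le(4e)^{N'}.
\]
Let $f$ be $\phi$ or $\phi'$, with Taylor coefficients $f_r$ at $0$. Since $f$ is bounded on the complex unit disc, its Taylor polynomial of degree $N'$ has error at most $C(2\omega)^{N'}$ on $[0,2\omega]$. Moreover $2\omega(4e)^2<1/4$. Thus, for $X,Y\in[0,1]$ and $i+j\le N'$,
\begin{equation}\label{eq:extract}
\sum_{l,l'}\pi_{il}\pi_{jl'}\,f\Big(\frac{\omega(lX+l'Y)}{N'}\Big)=f_{i+j}\,\omega^{i+j}\binom{i+j}{i}X^iY^j+O(4^{-N'}).
\end{equation}
The partial fraction expansion of tanh shows that its Taylor coefficient of odd degree $r$ has modulus
\[
2(2/\pi)^{r+1}\sum_{l\ge0}(2l+1)^{-r-1}\ge2^{-r}.
\]
Hence, for $i+j\le3N$, the coefficient of $X^iY^j$ in \eqref{eq:extract} has modulus at least $e^{-CN}$, provided that $i+j$ is odd when $f=\phi$ and even when $f=\phi'$.

Given $(q',i,j)\in\mathcal I$, use the probes with $q_\nu=q'$, and take $X=\mathbf1_{q=q'}e^{-t}$ and $Y=v_k(t)$. The arguments of $f$ in \eqref{eq:extract} are then exactly the $\bar x_\nu$. Since $i\ge1$, the monomial vanishes for $q\ne q'$. Define column $(q',i,j)$ of $\Xi$ as the weights $\pi_{il}\pi_{jl'}$ divided by the coefficient of the monomial, with $f=\phi$. Define the same column of $\widehat\Xi$ likewise, with $f=\phi'$ and $i+1$ in place of $i$. The stated bounds follow from $|\theta|_1\le|\mathcal I|^{1/2}\le e^{2N}$.
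\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N'=C_3N$, with $C_3$ a sufficiently large integer. For unit $\theta$ we have $|P_\theta|,|\widehat P_\theta|\le N$, so Lemmas~\ref{lem:coercive} and~\ref{lem:extract} give
\[
\theta^T\widehat\Xi^T\Gamma\,\Xi\,\theta\ge\tfrac12e^{-C_1N}.
\]
All singular values of the square matrix $\widehat\Xi^T\Gamma\Xi$ are therefore at least $\frac12e^{-C_1N}$. Dividing by the norms of $\Xi$ and $\widehat\Xi$ gives $\sigma_{|\mathcal I|}(\Gamma)\ge e^{-C_4N}$.

The error matrix in Lemma~\ref{lem:leading} has operator norm at most $Cn_1\delta^2$, and $n_1\le e^{CN}$. Choose $\delta=e^{-C_5N}$ so small that $Cn_1\delta\le\frac12e^{-C_4N}$. Then $n\le e^{CN}$. Passing to a submatrix cannot increase singular values, so
\[
\sigma_{|\mathcal I|}(\Delta^{(K)})\ge\frac{\delta}{2n}e^{-C_4N}\ge e^{-C_6N}.
\]
Finally, take $N=\lfloor\lambda/(2C_6)\rfloor$. If the constant $c$ in the theorem is small enough, then $N\ge\max\{1,\lambda/(4C_6)\}$ and $Q\le\eps^{-c}\le e^N$, as required. The singular value above is at least $\sqrt\eps>\eps$. Hence
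\[
\rank_\eps(\Delta^{(K)})\ge|\mathcal I|=QN\min\{K,N\}\ge cQ\lambda\min\{K,\lambda\}.\qedhere
\]
\end{proof}

\subsection{Linear RNNs with changing data}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $W_0=W^{(0)}$. Let $V_0$ be the span of the columns of $B$ and $D^T$, and let
\[
V_{j+1}=V_j+W_0V_j+W_0^TV_j,\qquad V=\bigcup_jV_j.
\]
The space $V_j$ is generated from $V_0$ by products of at most $j$ factors $W_0$ or $W_0^T$, so $\dim V_j\le2^{j+1}(m+d)$. The space $V$ lies in the sum of $V_0$ and the row and column spaces of $W_0$, so $\dim V\le2R+m+d$. It is invariant under $W_0$ and $W_0^T$. By induction on $k$, as in \cite{pellegrino}, all states and adjoints, and all rows and columns of $\Delta^{(k)}$, lie in $V$. We therefore work in $V$.

Let $\Pi_j$ be the orthogonal projection onto $V_j$, and let $E_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$. Put $\kappa=2^{1/\tau}$ and $\Lambda=\sum_j\kappa^jE_j$. Both $W_0$ and $W_0^T$ map $V_j$ into $V_{j+1}$, so $E_iW_0E_j=0$ for $|i-j|>1$. Each of the three remaining block diagonals has norm at most $b$. Hence
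\[
\|\Lambda W_0\Lambda^{-1}\|\le3\kappa b,\qquad\|\Lambda W_0^T\Lambda^{-1}\|\le3\kappa b.
\]
Let $\mu_k=\|\Lambda\Delta^{(k)}\|_F+\|\Delta^{(k)}\Lambda\|_F$. Gr\"onwall's inequality gives $|\x|,|\ad|\le C$ for every condition. Since $\Lambda$ is the identity on $V_0$,
\[
\tfrac d{dt}\Lambda\x=(\Lambda W_0\Lambda^{-1}-I)\Lambda\x+\Lambda\Delta^{(k)}\x+B\uu,\qquad\Lambda\x(0)=\x(0).
\]
Thus $|\Lambda\x|\le C_\tau(1+\mu_k)$. As $\ad(T)\in V_0$, the same argument backward in time gives $|\Lambda\ad|\le C_\tau(1+\mu_k)$. Now
\[
\|\Lambda(\ad\otimes\x)\|_F+\|(\ad\otimes\x)\Lambda\|_F=|\Lambda\ad||\x|+|\ad||\Lambda\x|\le C_\tau(1+\mu_k).
\]
By \eqref{eq:grad}, $\mu_{k+1}\le\mu_k+C_\tau\eta(1+\mu_k)$, and so $\mu_k\le C_\tau$. It follows that
\[
\|\Delta^{(k)}-\Pi_j\Delta^{(k)}\Pi_j\|_F\le\|(I-\Pi_j)\Delta^{(k)}\|_F+\|\Delta^{(k)}(I-\Pi_j)\|_F\le C_\tau\kappa^{-j-1}.
\]
Take $\Pi=\Pi_j$ for the least $j\ge0$ that makes this at most $\eps$. Then $2^{j+1}\le C_\tau\eps^{-\tau}$, which bounds $r$. The $r^2$ outer products of a basis of $V_j$ give the tensor decomposition.
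\end{proof}

\subsection{Extension to cyclic updates}

Suppose that the $Q$ conditions are partitioned into $m_0$ minibatches, possibly single trials, which are visited in a fixed cyclic order. Then claim 2 of Theorem~\ref{thm:tensor} still holds, with a constant independent of $m_0$.

Indeed, Lemma~\ref{lem:holo} applies to each minibatch with the same $\rho$ and $M$. In Lemma~\ref{lem:poly}, the map $G$ now depends on $k$ modulo $m_0$. Consider sequences that are polynomial on each residue class. Multilinear products of such sequences add degrees, and partial summation raises the degree by at most one. The same induction therefore approximates the gradients of a window by a polynomial of degree less than $p$ on each residue class. Apply the maximal-volume selection to each class separately. By \eqref{eq:lowrank}, a minibatch of $Q'$ conditions contributes at most $CQ'p^2$ rank-one matrices. The total is again $CQp^2$ per window, and the error bound is unchanged.

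\end{document}
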